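# Global algorithm for the sum of linear ratios problem in fixed dimension with accuracy exponent $(\sqrt n-1)^2/2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a sum of $p$ linear ratios with positive denominators over a polytope given by $m$ inequalities in a fixed number $n$ of variables. Let $\epsilon$ be the tolerance, let $L$ be a given Lipschitz bound for the ratios, and put $\Lambda=2+L/\epsilon$. The branch-and-bound algorithm of Zheng, He, Shi and Yin has the iteration bound $O(\Lambda^n)$. We give a deterministic algorithm that needs at most $m^a\Lambda^{(\sqrt n-\sqrt a)^2/2}$ iterations for every $a\in(0,n]$, and at most $(p+m)\Lambda^{(\sqrt n-1)^2/2}$ arithmetic operations in total, both up to logarithmic factors. The proof rests on a new packing inequality for polytopes. The iteration bound is attained, up to logarithmic factors, when $a=j^2/n$ for a proper divisor $j$ of $n$. Under the hyperclique hypothesis, no algorithm whose time is linear in $p+m$ can have an exponent of $\Lambda$ below $n/2-\sqrt{3n}-1/2$.

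**Keywords:** sum of linear ratios problem; global optimization; polynomial relaxation; Hilbert geometry; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32, 90C60, 52C17

## 1. Introduction

Sums of many linear ratios in few variables arise in computational geometry and computer vision [1, 2]. Such a sum may have many local minima, and minimizing it is NP-hard when the dimension is part of the input [3]. This paper studies the problem

$$
\text{(SLRP):}\quad\begin{cases}\min\ f(x)=\sum_{i=1}^p f_i(x),\qquad f_i(x)=\dfrac{d_i^\top x+c_i}{e_i^\top x+g_i},\\ \text{s.t. } x\in\chi=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}
$$

where $A\in\mathbb R^{m\times n}$, the set $\chi$ is nonempty and bounded, and $q_i(x)=e_i^\top x+g_i>0$ on $\chi$. Any sign constraints are among the rows of $A$. The dimension $n$ is fixed. We assume that a number $L>0$ is given with

$$
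\sum_{i=1}^pL_i\le L,\qquad L_i=\max_{x,x',x''\in\chi}|\nabla f_i(x)^\top(x'-x'')|,
$$

and we put $\Lambda=2+L/\epsilon$. The letter $C$ denotes positive constants that depend only on $n$. The symbol $\widetilde O$ hides a factor $C\log^C((p+m)\Lambda)$, and $\log$ has base 2.

Outer space methods, such as that of Jiao and Liu [4], branch in a space whose dimension grows with $p$. For large $p$, Kuno and Masaki [2] and Carlsson and Shi [5] branch in the space of the variables. Zheng et al. [6] do so with a relaxation that separates into $p$ linear programs. Their Theorem 3.3 gives $O(\Lambda^n)$ iterations, with $p\eta n\rho$ times the longest edge of the initial rectangle in the role of $L$. (The printed constant $\rho$ vanishes when all $c_i=g_i=0$, so we read that theorem with a valid Lipschitz constant.) Second-order relaxations lower the exponent of $1/\epsilon$ to $n/2$; see Neumaier [7]. Real algebraic methods [8] depend only logarithmically on $1/\epsilon$, but cost $(pm)^{O(n)}$.

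Stronger benchmarks come from convex approximation. There one covers a convex body, shrunk by the factor $1-1/\Lambda$, with small balls of its Hilbert metric. Two bounds are known for the number of balls.

- The bound $O(\Lambda^{(n-1)/2})$ holds for all convex bodies. It has the exponent of Dudley's theorem [9]; see Arya et al. [10, 11] and Abdelkader and Mount [12].
- The bound $\widetilde O(m^{\lfloor n/2\rfloor})$ holds for polytopes. It follows from Vernicos and Walsh [13, Theorem 17] and McMullen's upper bound theorem [14].

Both transfer to the problem (SLRP), as Remark 3.1 shows. The best bound linear in $m$ that follows from them is a weighted geometric mean. For $n\ge4$ its exponent of $\Lambda$ is $\frac{n-1}2\bigl(1-\frac1{\lfloor n/2\rfloor}\bigr)\ge\frac{n-3}2$.

In this paper we obtain a joint bound that goes below these. Put

$$\gamma(a)=\tfrac12(\sqrt n-\sqrt a)^2 .$$

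Our main result, Theorem 3.3, is that an $\epsilon$-optimal feasible point can be found in $\widetilde O(m^a\Lambda^{\gamma(a)})$ iterations for every $a\in(0,n]$. The total number of arithmetic operations is $\widetilde O((p+m)^a\Lambda^{\gamma(a)})$ for every $a\in[1,n]$. For $a=1$ the exponent is $n/2-\sqrt n+1/2$, which is smaller than the benchmark for every $n\ge4$. Each iteration minimizes a polynomial of logarithmic degree over a small polytope.

Several ingredients are borrowed. Nets in the Hilbert metric and point location along a ray come from [10, 12]. Our merging of local data follows the merging of coresets [15] and of expansions in the fast multipole method [16]. The main new ingredient is the packing inequality of Theorem 3.2. Its proof uses a weighted form of the primal and polar volume count of [11], weights modelled on Forster's scaling [17], and an entropy average in the spirit of Shearer's lemma [18].

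Section 2 normalizes the problem and constructs the relaxation. Section 3 gives the algorithm and proves its convergence and complexity. Section 4 gives lower bounds and compares exponents, and Section 5 concludes.

## 2. Equivalent problem and its polynomial relaxation

Arithmetic operations and comparisons of real numbers have unit cost. We use two known results for fixed $n$.

- A linear program with $s$ constraints can be solved in $O(s)$ operations [19].
- Whether $s$ polynomial inequalities of degree at most $D$ have a common real solution can be decided in $(sD)^{O(n)}$ operations [8].

**Definition 2.1.** *Let $f^*$ be the optimal value of the problem (SLRP). A point $x\in\chi$ is $\epsilon$-optimal if $f(x)\le f^*+\epsilon$.*

**Theorem 2.1.** *In $O(p+m)$ operations, the problem (SLRP) can be transformed into an equivalent problem with the same $n$, $p$ and $L$, with at most $m+2n$ constraints, and with*

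$$[-1,1]^n\subseteq\chi\subseteq[-R,R]^n,\tag{2.1}$$

*where $R$ depends only on $n$.*

*Proof.* Take $z_0\in\chi$. For $k=1,\dots,n$, choose a nonconstant affine function $\lambda_k$ vanishing at $z_0,\dots,z_{k-1}$, and let $z_k$ maximize $|\lambda_k|$ over $\chi$.

If the maximum is zero, use $\lambda_k=0$ to eliminate a variable, add a dummy variable in $[0,1]$, and restart. This raises $\dim\chi$, so it happens at most $n$ times.

Otherwise scale $\lambda_k$ so that $\lambda_k(z_k)=1$. The matrix $(\lambda_k(z_l))_{k,l\ge1}$ is unit triangular with entries in $[-1,1]$, and $|\lambda_k|\le1$ on $\chi$. Hence every point $z_0+\sum_lt_l(z_l-z_0)$ of $\chi$ has $|t_l|\le C$. In the coordinates $t$, the set $\chi$ also contains the standard simplex. A translation and a scaling give (2.1). None of these steps changes the numbers $L_i$. □

From now on we assume (2.1). After subtracting constants we may also assume $f_i(0)=0$. Then, for $x,x'\in\chi$ and $0\le\tau\le1$,

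$$|f_i(x)|\le L_i,\qquad |f(x)-f(x')|\le L\|x-x'\|_\infty,\qquad f((1-\tau)x)\le f(x)+\tau L.\tag{2.2}$$

A *form* is an affine function $\alpha$ with $\alpha(0)=1$ and $\|\nabla\alpha\|_1\le1$. A finite family $\mathcal A$ of forms is *admissible* if the set $P=\{x\mid\alpha(x)>0\ \forall\alpha\in\mathcal A\}$ lies in $[-R,R]^n$. For such a family and $x,y\in P$, define

$$
P(\tau)=\{x\mid \alpha(x)\ge\tau\ \forall\alpha\in\mathcal A\},\qquad
\|h\|_{x,\mathcal A}=\max_{\alpha\in\mathcal A}\frac{|\nabla\alpha^\top h|}{\alpha(x)},\qquad
\delta(x,y)=\max_{\alpha\in\mathcal A}\Bigl|\ln\frac{\alpha(y)}{\alpha(x)}\Bigr|.
$$

We write $\|h\|_x$ when the family is clear. The metric $\delta$ is a variant of the Hilbert metric. The definitions give

$$
\|h\|_y\le e^{\delta(x,y)}\|h\|_x,\qquad \|y-x\|_x\le e^{\delta(x,y)}-1.\tag{2.3}
$$

They also give, for $x\in P$ and $y\in\mathbb R^n$,

$$
\|y-x\|_x\le\tfrac12\ \Longrightarrow\ y\in P\ \text{ and }\ \delta(x,y)\le2\|y-x\|_x.\tag{2.4}
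$$

Discard the constraints whose slack is identically zero. By (2.1), every other slack and every denominator becomes a form after scaling. We call the constraints and the ratios *terms*, so that each term has one form. For a set $G$ of terms, let $\mathcal A_G$ consist of their forms and the $2n$ *frame forms* $1\pm x_j/R$. This family is admissible, and we write $P_G$ and $\delta_G$ for its polytope and metric.

Let $D=\lceil\log(8\Lambda)\rceil$. For $s>0$, put

$$\pi_{i,s}=f_i\cdot\bigl(1-(1-q_i/s)^D\bigr).$$

This is a polynomial of degree at most $D$, because $q_i$ divides the second factor. Suppose that $x\in\chi$ and $|\ln(q_i(x)/s_i)|\le1/4$ for all $i$. Then $|1-q_i(x)/s_i|\le1/2$, and (2.2) gives

$$\Bigl|f(x)-\sum_{i=1}^p\pi_{i,s_i}(x)\Bigr|\le2^{-D}L\le\epsilon/8.\tag{2.5}$$

**Definition 2.2.** *A $\lambda$-summary of $G$ at $x\in P_G$ is a pair $(\mathcal S,\pi)$ with the following properties.*

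1. *The family $\mathcal S\subseteq\mathcal A_G$ contains the frame forms, and $\|h\|_{x,\mathcal A_G}\le e^\lambda\|h\|_{x,\mathcal S}$ for all $h$.*
2. *We have $\pi=\sum_i\pi_{i,s_i}$, summed over the ratios in $G$, for some numbers $s_i$ with $|\ln(q_i(x)/s_i)|\le\lambda$.*

Only the $O(D^n)$ coefficients of $\pi$ are stored. By (2.3), a $\lambda$-summary at $x$ is a $(\lambda+2\delta_G(x,y))$-summary at $y$.

For a norm $|\cdot|=\|\cdot\|_{x,\mathcal S}$, let $v_j$ maximize $h_j$ subject to $|h|\le1$ and $h_1=\dots=h_{j-1}=0$. These $n$ linear programs give the *triangular basis* of the norm, with diagonal entries $v_{jj}>0$. It satisfies

$$|h|\le\sum_j|t_j|\le2^n|h|\qquad\text{for }h=\sum_jt_jv_j.\tag{2.6}$$

Indeed, the vectors $h^{(j)}=\sum_{l\ge j}t_lv_l$ satisfy $|t_j|\le|h^{(j)}|$, and hence $|h^{(j+1)}|\le2|h^{(j)}|$.

**Theorem 2.2.** *Let $0<r\le1$, and let $(\mathcal S',\pi')$ and $(\mathcal S'',\pi'')$ be $\lambda$-summaries at $x$ of disjoint sets $G'$ and $G''$. Then a $(\lambda+r)$-summary of $G'\cup G''$ at $x$ with at most $Cr^{-n}$ forms can be computed. The number of operations is polynomial in $|\mathcal S'|+|\mathcal S''|$, $D$ and $1/r$.*

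*Proof.* The pair $(\mathcal S'\cup\mathcal S'',\pi'+\pi'')$ is a $\lambda$-summary. Take the triangular basis of its norm, and map each of its forms to the vector $(\nabla\alpha^\top v_j/\alpha(x))_j\in[-1,1]^n$. Divide $[-1,1]^n$ into cubes of side at most $2^{-n-1}r$. Keep the frame forms and one form from each occupied cube. By (2.6), a vector of norm 1 retains norm at least $1-r/2\ge e^{-r}$. □

## 3. Algorithm and its theoretical analysis

Place the terms at the leaves of a balanced binary tree of height $\bar k=O(\log(p+m))$, and identify each node with the set $G$ of terms below it. The algorithm uses the parameters

$$\tau=\frac1{2\Lambda},\qquad r=\frac1{40(\bar k+1)},\qquad \varepsilon_t=\Bigl(1-\frac r{16R}\Bigr)^t,\qquad J=\min\Bigl\{t\in\mathbb N\Bigm|\varepsilon_t\le\frac{r\tau}{32R}\Bigr\}.$$

The numbers $1/r$, $J$ and $D$ are all $\widetilde O(1)$.

### 3.1. Branching rule

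Let $z\in P_G$ carry a $\frac14$-summary $(\mathcal S_z,\pi_z)$, and write $|h|_z=\|h\|_{z,\mathcal S_z}$. The *cell* of $z$ is

$$H(z)=\{y\mid|y-z|_z\le r\}.$$

We have $|h|_z\le\|h\|_z\le2|h|_z$. By (2.3) and (2.4), every $y\in H(z)$ therefore satisfies

$$y\in P_G,\qquad\delta_G(y,z)\le4r,\qquad\tfrac12\|h\|_z\le\|h\|_y\le2\|h\|_z.\tag{3.1}$$

Let $v_1,\dots,v_n$ be the triangular basis of $|\cdot|_z$. Let the *mesh* $\mu_j$ be the power of two with $rv_{jj}/(16n)<\mu_j\le rv_{jj}/(8n)$. The point $z$ branches into the set

$$\Gamma(z)=H(z)\cap(\mu_1\mathbb Z\times\dots\times\mu_n\mathbb Z).$$

Write a point of this grid as $z+\sum_jt_jv_j$. Once $t_1,\dots,t_{j-1}$ are fixed, $t_j$ runs through an arithmetic progression with difference $\mu_j/v_{jj}$. With (2.6), this has two consequences. First, $\Gamma(z)$ has at most $C$ points, which can be listed coordinate by coordinate. Second, every point of $\mathbb R^n$ is within $r/16$ of the grid in the norm $|\cdot|_z$.

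### 3.2. Global algorithm

For every node $G$, the algorithm stores a set $X_G$ of points with their summaries. It uses two procedures.

**Evaluate$(G,x)$.** If $G$ is a leaf, fail unless $x\in P_G(\tau/2)$. On success, return $(\mathcal A_G,\pi_{i,q_i(x)})$ for the ratio $f_i$, or $(\mathcal A_G,0)$ for a constraint. If $G$ has children $G'$ and $G''$, call Locate$(G',x)$ and Locate$(G'',x)$. Fail if either call fails, and otherwise merge their outputs by Theorem 2.2.

**Locate$(G,x)$.** Put $x^t=(1-\varepsilon_t)x$ for $0\le t\le J$, and $x^{J+1}=x$. Start from $z=0$. For $t=1,\dots,J+1$, replace $z$ by a point of $\Gamma(z)$ nearest to $x^t$ in $|\cdot|_z$, and fail if this point is not in $X_G$. At the end, fail unless $x\in H(z)$. On success, return the summary stored at $z$.

**Algorithm steps:**

**Step 0:** Normalize the problem as in Section 2 and form the tree.

**Step 1:** Treat the nodes $G$ from the leaves to the root. For each node, start with a queue containing $0$. Take a point $z$ from the queue and, if it has not been examined for this node, call Evaluate$(G,z)$. On success, store $z$ and its summary in $X_G$ and add $\Gamma(z)$ to the queue. Repeat until the queue is empty.

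**Step 2:** For each point $z$ stored at the root, perform one *iteration*. It treats the relaxation

$$(\mathrm{RP}(z)):\quad\min\{\pi_z(x)\mid x\in H(z)\}$$

and finds by bisection a number $t(z)$ with $\min_{H(z)}\pi_z\le t(z)\le\min_{H(z)}\pi_z+\epsilon/8$.

**Step 3:** Let $\hat z$ minimize $t(z)$. Bisect $[-R,R]^n$ repeatedly, always keeping a box that meets $\{x\in H(\hat z)\mid\pi_{\hat z}(x)\le t(\hat z)\}$, until all edges are at most $\epsilon/(8L)$. Return any point $\hat x$ of $H(\hat z)$ in this box, together with $LB=t(\hat z)-3\epsilon/4$ and $UB=t(\hat z)+\epsilon/4$.

### 3.3. Global convergence analysis

A set is *$\varrho$-separated* if any two of its points are at distance at least $\varrho$.

**Lemma 3.1.** *Let $G$ be a node of height at most $k$, where $k\le\bar k$.*

1. *If Evaluate$(G,x)$ succeeds, then $x\in P_G(e^{-4kr}\tau/2)$, and the output is a $9kr$-summary at $x$.*
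2. *Evaluate$(G,x)$ succeeds for all $x\in P_G(e^{kr}\tau/2)$.*
3. *The set $X_G$ is an $r/(64n)$-separated subset of $P_G(\tau/4)$ for the metric $\delta_G$. In particular, it is finite.*
4. *Locate$(G,x)$ succeeds for all $x\in P_G(e^{(k+1)r}\tau/2)$.*

*Proof.* We use induction on $k$. Parts 1 and 2 are clear for a leaf. For any other node, part 2 follows from part 4 for its children. If the evaluation succeeds, then by (3.1) the point $x$ is within $4r$ of a stored point of each child. This gives the inclusion in part 1. The output has accuracy $9(k-1)r+8r+r=9kr$.

The inclusion in part 3 follows from part 1. Every stored point lies in $\Gamma(z^\circ)$ for some stored predecessor $z^\circ$, where $0$ is its own predecessor. Let $z\ne z'$ be stored points that first differ in coordinate $j$. Name them so that the predecessor $z^\circ$ of $z$ has the smaller mesh $\mu_j$. Meshes are powers of two, so $z_j$ and $z'_j$ both lie in $\mu_j\mathbb Z$. Using the triangular basis at $z^\circ$ and (3.1), we get

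$$\frac{rv_{jj}}{16n}<\mu_j\le|z'_j-z_j|\le v_{jj}|z'-z|_{z^\circ}\le2v_{jj}\|z'-z\|_z .$$

By (2.3), $\delta_G(z,z')\ge\ln(1+r/(32n))\ge r/(64n)$. Finiteness follows because $P_G(\tau/4)$ is compact.

For part 4, all points $x^t$ lie in $P_G(e^{(k+1)r}\tau/2)$ by convexity. For $t\le J$, each form satisfies $\alpha(x^t)\ge\max\{\varepsilon_t,\tau/2\}$ and $|\nabla\alpha^\top x|\le R$. The choice of $\varepsilon_t$ and $J$ then gives $\|x^{t+1}-x^t\|_{x^t}\le r/16$.

We show that, after step $t$, the current point $z$ is stored and $|x^t-z|_z\le r/4$. For $t=0$ this follows from part 2. If it holds for $t$, then $|x^{t+1}-x^t|_z\le r/8$ by (3.1). A grid point within $r/16$ of $x^{t+1}$ thus belongs to $\Gamma(z)$. Hence the next point $z'$ has $|x^{t+1}-z'|_z\le r/16$, and so $\|x^{t+1}-z'\|_{z'}\le r/4$. By (2.4), $z'\in P_G(e^{kr}\tau/2)$. Since $z'$ was queued, it is stored by part 2. This proves the claim, and $t=J+1$ gives $x\in H(z)$. □

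**Theorem 3.1.** *The algorithm terminates, and it returns $\hat x\in\chi$ with $LB\le f^*\le f(\hat x)\le UB=LB+\epsilon$.*

*Proof.* Termination follows from Lemma 3.1(3). By (3.1), every cell of the root lies in $\chi$. Its summary has accuracy $9\bar kr+8r\le1/4$ at each point of the cell, so (2.5) gives $|f-\pi_z|\le\epsilon/8$ there.

Let $x^*$ be optimal. The point $(1-\tau)x^*$ lies in $P_G(\tau)$ for the root $G$, and so it lies in some cell $H(z)$ by Lemma 3.1(4). By (2.2),

$$t(\hat z)\le t(z)\le f((1-\tau)x^*)+\epsilon/4\le f^*+3\epsilon/4 .$$

The last box of Step 3 contains a point $x'\in H(\hat z)$ with $f(x')\le t(\hat z)+\epsilon/8$. Again by (2.2), $f(\hat x)\le f(x')+\epsilon/8\le UB$. □

### 3.4. Computational complexity analysis

It remains to count the stored points. In the next theorem, $\tau$ is an arbitrary parameter.

**Theorem 3.2.** *Let $\mathcal A$ be admissible, let $0<\tau\le1/2$ and $0<\varrho\le1$, and let $X\subseteq P(\tau)$ be $\varrho$-separated for $\delta$. Then, for every $a\in(0,n]$,*

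$$|X|\le C\Bigl(\frac{\log(2/\tau)}{\varrho}\Bigr)^{C}\,|\mathcal A|^{a}\,\tau^{-\gamma(a)} .$$

The proof reveals a random point of $X$ through a sequence of ellipsoids. The early ellipsoids carry little information, because few forms determine them. Little information remains after the late ones, by a volume estimate.

*Proof.* **(i) Reduction to points of one type.** For $x\in X$, choose $\alpha_1^x,\dots,\alpha_n^x\in\mathcal A$ that maximize $|\det(\nabla\alpha_i^x/\alpha_i^x(x))_i|$. The maximum is positive because $P$ is bounded. Let $s_i$ be the power of two with $s_i\le\alpha_i^x(x)<2s_i$, and put $u_i^x=\nabla\alpha_i^x/s_i$. Then $\|u_i^x\|_2\le2/\tau$, and

$$\|h\|_\infty/R\le\|h\|_x\le\sum_i|h^\top u_i^x|.\tag{3.2}$$

The first inequality holds because $\|h\|_x<1$ implies $x\pm h\in P$. The second follows from Cramer's rule and the maximality of the determinant. Hence the matrix with columns $u_i^x$ has least singular value at least $1/(nR)$.

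For $S\subseteq[n]=\{1,\dots,n\}$, let $V_x(S)$ be the $|S|$-dimensional volume of the parallelotope spanned by the $u_i^x$, $i\in S$, with $V_x(\emptyset)=1$. Put $\nu(S)=\lfloor\log V_x(S)\rfloor$. Each column is at distance at least $1/(nR)$ from the span of the others. Therefore

$$-C\le\nu(S)\le|S|\log(2/\tau),\qquad\nu(S)\le\nu([n])+C(n-|S|).\tag{3.3}$$

The data $(s_i)_i$ and $(\nu(S))_S$ take at most $C\log^C(2/\tau)$ values. We may thus assume that they are the same for all $x\in X$.

Let $E_x=\{y\mid\|y-x\|_x\le\varrho/5\}$. By (2.4), these sets lie in $P$ and are pairwise disjoint. By (3.2) and the choice of $s_i$,

$$\operatorname{vol}E_x\ge C^{-1}\varrho^n2^{-\nu([n])},\qquad0<\alpha_i^x<3s_i\ \text{ on }E_x.\tag{3.4}$$

The parallelotope $\{0<\alpha_i^x<3s_i,\ i\in[n]\}$ has volume $3^n/V_x([n])$. Consequently,

$$\text{at most }C\varrho^{-n}\text{ points of }X\text{ share one tuple }(\alpha_1^x,\dots,\alpha_n^x).\tag{3.5}$$

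**(ii) A weighted volume estimate.** Let $w_1,\dots,w_n>0$, and write $w_S=\prod_{i\in S}w_i$. Let $Q\succeq I$ and $X'\subseteq X$ be such that $w_i^2u_i^x(u_i^x)^\top\preceq Q$ for all $x\in X'$ and all $i$. We claim that

$$|X'|\cdot\max_S\,w_S4^{\nu(S)}\le C\varrho^{-n}2^{\nu([n])}\sqrt{\det Q}.\tag{3.6}$$

Assume $X'\ne\emptyset$, and let $\mathcal A_i=\{\alpha_i^x\mid x\in X'\}$. For $\alpha\in\mathcal A_i$ and $y\in P$, put $b_{i,\alpha}(y)=\nabla\alpha/(\alpha(y)+s_i)$. Consider the subfamilies $\mathcal B\subseteq\mathcal A_i$ whose gradients form a basis of the span of all gradients of $\mathcal A_i$. Let $\phi_i(y)$ be the maximum, over these $\mathcal B$, of the natural logarithm of the volume spanned by $b_{i,\alpha}(y)$, $\alpha\in\mathcal B$.

Each function in this maximum is a constant minus $\sum_{\alpha\in\mathcal B}\ln(\alpha+s_i)$. It is convex and analytic on $P$. Two such functions either coincide or agree only on a relatively closed null set. So on an open set $\Omega\subseteq P$ of full measure, every $\phi_i$ is smooth, and for a maximizing $\mathcal B$,

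$$\nabla\phi_i=-\sum_{\alpha\in\mathcal B}b_{i,\alpha},\qquad\nabla^2\phi_i=\sum_{\alpha\in\mathcal B}b_{i,\alpha}b_{i,\alpha}^\top .$$

The function $\Phi(y)=\frac12\|y\|_2^2+\sum_iw_i\phi_i(y)$ is strictly convex, so $\nabla\Phi$ is injective on $\Omega$. Each $b_{i,\alpha}$ equals some $u_i^x$, $x\in X'$, times a number in $(0,1]$. Hence $\|Q^{-1/2}\nabla\Phi\|_2\le C$, and a change of variables gives

$$\int_\Omega\det\nabla^2\Phi\le C\sqrt{\det Q}.$$

By Cramer's rule, every $b_{i,\alpha}$ with $\alpha\in\mathcal A_i$ is a combination of the vectors of a maximizing $\mathcal B$ with coefficients in $[-1,1]$. Thus $b_{i,\alpha}b_{i,\alpha}^\top\preceq n\nabla^2\phi_i$. For $x\in X'$, take $\alpha=\alpha_i^x$. By (3.4), on $E_x\cap\Omega$,

$$\nabla^2\Phi\succeq\frac1{16n}\Bigl(I+\sum_iw_iu_i^x(u_i^x)^\top\Bigr).$$

By the Cauchy–Binet formula, the matrix in parentheses has determinant $\sum_Sw_SV_x(S)^2$. Integrating over the disjoint sets $E_x$ and using (3.4) proves (3.6).

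**(iii) Choice of the weights.** For $\theta\in[0,1]$, define

$$F(\theta)=\max\Bigl\{\sum_S\beta_S\nu(S)\Bigm|\beta\ge0,\ \sum_S\beta_S=1,\ \sum_{S\ni i}\beta_S=\theta\ \ \forall i\Bigr\}.$$

The function $F$ is concave and piecewise linear, with $F(0)=0$ and $F(1)=\nu([n])$. By (3.3), $F(\theta)\le n\theta\log(2/\tau)$ and $F(\theta)\le F(1)+C(1-\theta)$. So all its slopes lie in $[-C,\,n\log(2/\tau)]$.

Each basis of this linear program is feasible on a closed, possibly empty, interval of values $\theta$, and this interval does not depend on $\nu$. Let $0=\theta_0<\dots<\theta_K=1$ be the endpoints of all these intervals. They depend only on $n$.

For $k<K$, choose a basis that is primal and dual feasible at the midpoint of $[\theta_k,\theta_{k+1}]$. It remains so on the whole interval. Its dual solution gives $y^k\in\mathbb R^n$ such that, on this interval,

$$F(\theta)=M_k+\theta\sum_iy_i^k,\qquad M_k=\max_S\Bigl(\nu(S)-\sum_{i\in S}y_i^k\Bigr).\tag{3.7}$$

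Call $S$ *$k$-tight* if it attains $M_k$. By complementary slackness at $\theta_k$, there is a probability distribution $\beta^k$ on the $k$-tight sets under which each index $i$ belongs to the set with probability $\theta_k$.

**(iv) The ellipsoids.** Fix $k<K$, put $w_i=2^{-y_i^k}$, and define

$$Q_{k,S}(x)=I+\sum_{i\in S}w_i^2u_i^x(u_i^x)^\top,\qquad Q_k(x)=Q_{k,[n]}(x).$$

By the Cauchy–Binet formula, $\det Q_k(x)\le C4^{M_k}$, and $\det Q_{k,S}(x)\ge4^{M_k}$ for $k$-tight $S$. Since $Q_{k,S}(x)\preceq Q_k(x)$, there is a constant $C_0=C_0(n)$ with

$$C_0^{-1}Q_k(x)\preceq Q_{k,S}(x)\preceq Q_k(x)\qquad\text{for all $k$-tight }S.\tag{3.8}$$

On positive definite matrices, use the metric $\Delta(Q,Q')=\min\{t\mid2^{-t}Q\preceq Q'\preceq2^tQ\}$. It is invariant under congruence, and its balls are compact. Hence a ball of radius $t$ contains a number of 1-separated points bounded in terms of $n$ and $t$.

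Choose a maximal 1-separated subset of $\{Q_k(x)\mid x\in X\}$, and let $Z_k(x)$ be a member within distance 1 of $Q_k(x)$. The vectors $\xi_{k,i}(x)=Z_k(x)^{-1/2}w_iu_i^x$ have length at most $\sqrt2$. Keep the maps $Z_k$ fixed, and pass to a subset of $X$ of relative size at least $1/C$ on which

$$\|\xi_{k,i}(x)-\xi_{k,i}(x')\|_2\le\frac1{12nC_0}\qquad\text{for all }x,x',k,i.$$

We again call this subset $X$. It has the following property.

**(D)** *Let $S$ be $k$-tight, and let $Z$ be a value of $Z_k$ on $X$. For each $i\in S$, let $x_i\in X$ satisfy $Z_k(x_i)=Z$. Then the forms $(\alpha_i^{x_i})_{i\in S}$ determine $Z$ up to $C$ possibilities.*

To see this, note that these forms determine $Q'=I+\sum_{i\in S}w_i^2u_i^{x_i}(u_i^{x_i})^\top$. Take $x\in X$ with $Z_k(x)=Z$. By (3.8), the eigenvalues of $Z^{-1/2}Q_{k,S}(x)Z^{-1/2}$ lie in $[1/(2C_0),2]$. The matrix $Z^{-1/2}Q'Z^{-1/2}$ differs from it in norm by at most $2\sqrt2\,n/(12nC_0)\le1/(4C_0)$. Thus $\Delta(Q',Z)\le C$, which proves (D).

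**(v) Two entropy inequalities.** Let $x$ be uniform on $X$. Write $\mathbb H$ for Shannon entropy and $\mathbb I$ for mutual information. Below, $\mathcal E$ denotes any quantity of the form $C\log(2/\varrho)$. Put $Z_K=x$ and, for $0\le k\le K$,

$$Y_k=(Z_0,\dots,Z_{k-1}),\qquad h_k=\mathbb H(Z_k\mid Y_k),\qquad I_{k,i}=\mathbb I(\alpha_i^x;Z_k\mid Y_k).$$

The chain rule gives $\sum_kh_k=\log|X|$ and $\sum_kI_{k,i}\le\log|\mathcal A|$.

Let $k<K$, and let $S$ be $k$-tight. Given $(Y_k,Z_k)$, draw points $x_i$, $i\in S$, independently from the conditional law of $x$. Put $\alpha'=(\alpha_i^{x_i})_{i\in S}$. By (D), $\mathbb H(Z_k\mid\alpha',Y_k)\le C$. Conditional independence and subadditivity give

$$h_k\le\mathbb I(\alpha';Z_k\mid Y_k)+C=\mathbb H(\alpha'\mid Y_k)-\sum_{i\in S}\mathbb H(\alpha_i^{x_i}\mid Y_k,Z_k)+C\le\sum_{i\in S}I_{k,i}+C.$$

The last step uses that $(x_i,Y_k,Z_k)$ has the same law as $(x,Y_k,Z_k)$. Averaging over $S$ with the weights $\beta^k$ yields

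$$h_k\le\theta_k\sum_iI_{k,i}+\mathcal E .$$

This also holds for $k=K$, by (3.5) and the identity $I_{K,i}=\mathbb H(\alpha_i^x\mid Y_K)$. Summing over $k$, we obtain

$$h_0\le\mathcal E,\qquad\sum_{k=1}^K\frac{h_k}{\theta_k}\le n\log|\mathcal A|+\mathcal E.\tag{3.9}$$

For $\theta\in(\theta_k,\theta_{k+1})$, put $T(\theta)=\sum_{l>k}h_l=\mathbb H(x\mid Z_0,\dots,Z_k)$. This is at most the logarithm of the size of the largest set $X'=\{x\mid Z_k(x)=Z\}$. Apply (3.6) to this set, with $w_i=2^{-y_i^k}$ and $Q=2Z$. Here $\sqrt{\det Q}\le C2^{M_k}$.

For any $\sigma\in[0,1]$, averaging over an optimal distribution for $F(\sigma)$ gives

$$\max_S\Bigl(2\nu(S)-\sum_{i\in S}y_i^k\Bigr)\ge2F(\sigma)-\sigma F'(\theta).$$

Also $M_k=F(\theta)-\theta F'(\theta)$ by (3.7). Therefore

$$T(\theta)\le F(1)+F(\theta)+(\sigma-\theta)F'(\theta)-2F(\sigma)+\mathcal E\qquad\text{for all }\sigma\in[0,1].\tag{3.10}$$

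**(vi) Combining the inequalities.** Put $\kappa=\sqrt{a/n}$ and $\omega(\theta)=\max\{0,1-\kappa^2/\theta\}$. For $k\ge1$ we have $1\le\kappa^2/\theta_k+\omega(\theta_k)$. So (3.9) gives

$$\log|X|\le a\log|\mathcal A|+\sum_{k\ge1}h_k\omega(\theta_k)+\mathcal E=a\log|\mathcal A|+\int_{\kappa^2}^1T\,d\omega+\mathcal E.\tag{3.11}$$

In (3.10), choose $\sigma=\sigma(\theta)=\min\{1,\kappa+\omega(\theta)\}$. Then $\sigma\ge\theta$, because $\sigma\ge\kappa$ always and $\sigma=1$ for $\theta\ge\kappa$. The integral in (3.11) is at most $\Psi(F)+\mathcal E$, where

$$\Psi(F)=\int_{\kappa^2}^1\bigl[F(1)+F(\theta)+(\sigma-\theta)F'(\theta)-2F(\sigma)\bigr]\,d\omega(\theta).$$

The functional $\Psi$ is linear. We evaluate it on $F_\zeta(\theta)=\min\{\theta,\zeta\}$ for $0<\zeta\le1$. The bracket is $0$ for $\theta>\zeta$ and $|\sigma-\zeta|$ for $\theta<\zeta$. Hence

$$\Psi(F_\zeta)=\int_0^{\omega(\zeta)}\bigl|\min\{1,\kappa+t\}-\zeta\bigr|\,dt\ge0.$$

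This vanishes for $\zeta\le\kappa^2$. For $\kappa^2\le\zeta\le\kappa$, the inequality $\zeta+\kappa^2/\zeta\ge2\kappa$ gives

$$\Psi(F_\zeta)\le\tfrac12\bigl(\omega(\zeta)+\kappa-\zeta\bigr)^2\le\tfrac12(1-\kappa)^2.$$

For $\zeta\ge\kappa$, the same inequality gives

$$\Psi(F_\zeta)=\tfrac12(\zeta-\kappa)^2+\tfrac12(1-\zeta)^2+(1-\zeta)\Bigl(\kappa-\frac{\kappa^2}\zeta\Bigr)\le\tfrac12(1-\kappa)^2.$$

By the slope bounds in (iii), $F+CF_1$ is concave, nondecreasing and zero at $0$. It is therefore a nonnegative combination of finitely many functions $F_\zeta$. The coefficients add up to its initial slope, which is at most $n\log(1/\tau)+C$. Thus

$$\Psi(F)\le\Psi(F+CF_1)\le\tfrac n2(1-\kappa)^2\log(1/\tau)+C=\gamma(a)\log(1/\tau)+C.$$

Substitute this into (3.11), and restore the factors lost in (i) and (iv). □

**Theorem 3.3.** *Let $n$ be fixed, and let $L$ be given as in Section 1. The algorithm returns an $\epsilon$-optimal solution of the problem (SLRP), and the following bounds hold simultaneously.*

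1. *For every $a\in(0,n]$, the number of iterations is $\widetilde O(m^a\Lambda^{\gamma(a)})$. The best choice of $a$ gives*
$$\widetilde O\Bigl(\exp\frac{n\ln m\,\ln\Lambda}{2\ln m+\ln\Lambda}\Bigr).$$
2. *For every $a\in[1,n]$, the total number of arithmetic operations is $\widetilde O((p+m)^a\Lambda^{\gamma(a)})$. In particular, it is*
$$\widetilde O\bigl((p+m)\,\Lambda^{(\sqrt n-1)^2/2}\bigr).$$

*Proof.* Correctness is Theorem 3.1. By Farkas' lemma, every affine function that is nonnegative on $\chi$ is a nonnegative combination of the slacks and the constant 1. So the denominators and the frame forms do not affect the metric at the root. By Lemma 3.1(3), we may apply Theorem 3.2 to the points stored at the root, using only the at most $m+2n$ slack forms. This proves part 1. The best choice is $\sqrt a=\sqrt n\ln\Lambda/(2\ln m+\ln\Lambda)$.

For any node $G$, we have $|\mathcal A_G|\le(2n+1)|G|$, so $|X_G|=\widetilde O(|G|^a\Lambda^{\gamma(a)})$. The nodes at one depth of the tree are disjoint sets of terms. For $a\ge1$ it follows that

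$$\sum_G|X_G|=\widetilde O\bigl((p+m)^a\Lambda^{\gamma(a)}\bigr).$$

Each stored point causes at most $C$ evaluations. An evaluation makes at most two calls of Locate and one merge. Each call has $J+1$ steps and only reads stored data. Every summary has size $\widetilde O(1)$, and the points are kept in balanced search trees. Since $\tau/4\le v_{jj}\le R$, the meshes and grid points are found by binary search in $\widetilde O(1)$ operations. Thus each stored point costs $\widetilde O(1)$ operations.

On the cells of the root we have $|\pi_z|\le L+\epsilon/8$. Each iteration, and also Step 3, therefore needs $O(\log\Lambda)$ feasibility tests. A test has $\widetilde O(1)$ inequalities of degree at most $D$, and so costs $\widetilde O(1)$ operations by [8]. This proves part 2. □

**Remark 3.1.** The two known covering bounds also hold for this algorithm, so its iteration count is never worse than either, up to logarithmic factors.

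For the first, apply (3.6) with $Q=I$ and all weights equal to $w=2^{-1-\max_i\nu(\{i\})}\ge\tau/4$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of the matrix $(u_i^x)_i$. Then $w\sigma_1\ge1/2$, and

$$\sum_Sw^{|S|}V_x(S)^2\big/V_x([n])=\prod_i(\sigma_i^{-1}+w\sigma_i)\ge C^{-1}w^{(n-1)/2}.$$

This gives $\widetilde O(\Lambda^{(n-1)/2})$ iterations.

For the second, triangulate $\chi$ into $O(m^{\lfloor n/2\rfloor})$ simplices. In each simplex, add $\tau$ to the barycentric coordinates and round them to powers of $1+r/C$. Two points of $P(\tau/4)$ with the same rounded values are closer than $r/(64n)$. Hence each simplex contains $\widetilde O(1)$ stored points.

## 4. Lower bounds and comparisons

Both lower bounds use one family of instances. Fix an integer $j$ with $1\le j\le n/2$, and put $k=\lceil n/j\rceil-1$. Split $\{1,\dots,n-j\}$ into $j$ blocks $I_1,\dots,I_j$ of size at most $k$. Let $W=\{1,1+1/N,\dots,2\}$. Let $\psi$ be the piecewise linear interpolant of $1/t$ on $W$, which is a maximum of $N$ affine functions.

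**Problem 1.**

$$
\begin{cases}\min\ f=\sum_{l=1}^jy_l-\sum_{i=1}^{n-j}1/t_i,\\ \text{s.t. } t\in[1,2]^{n-j},\quad\sum_{i\in I_l}\psi(t_i)\le y_l\le n+1,\quad l=1,\dots,j.\end{cases}
$$

This problem has $n$ variables, $p=n$ ratios and $O(N^k)$ linear constraints, and we may take $L=n(n+1)$. Put $z_l=y_l-\sum_{i\in I_l}1/t_i\ge0$, so that $f=\sum_lz_l$. For $v\in W^{n-j}$, let $x(v)$ be the feasible point with $t=v$ and all $z_l=0$. For a set $B$ of blocks, define the affine function

$$
\ell_{B,v}=\sum_{l\in B}\Bigl(y_l-\sum_{i\in I_l}\frac{2v_i-t_i}{v_i^2}\Bigr)=\sum_{l\in B}\Bigl(z_l+\sum_{i\in I_l}\frac{(t_i-v_i)^2}{t_iv_i^2}\Bigr).\tag{4.1}
$$

It is nonnegative on the feasible set, and it depends on $v$ only through the blocks in $B$. At $x(v')$ it vanishes if $v'$ agrees with $v$ on these blocks, and otherwise it is at least $1/(8N^2)$.

**Theorem 4.1.** *For Problem 1 with a suitable $\epsilon=\Theta(N^{-2})$, the algorithm of Section 3 makes at least $N^{n-j}$ iterations. Consequently, in Theorem 3.3(1):*

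1. *the exponent $\gamma(a)$ cannot be lowered when $a=j^2/n$ for a proper divisor $j$ of $n$;*
2. *for every $n\ge2$, the exponent $\gamma(1)$ cannot be lowered below $\frac12(n+1-\lceil2\sqrt n\rceil)$, which exceeds $\gamma(1)-\frac12$.*

*Proof.* Let $o$ be the point that Step 0 sends to the origin, and put $\hat x(v)=(1-\tau)x(v)+\tau o$. By Lemma 3.1(4), each of these points lies in a cell of the root. Let $B$ consist of all blocks. For $v'\ne v$,

$$\ell_{B,v}(\hat x(v))\le C\tau,\qquad\ell_{B,v}(\hat x(v'))\ge1/(16N^2).$$

By (3.1) and Farkas' lemma, the values of $\ell_{B,v}$ on one cell differ by a factor of at most $e^{8r}<2$. If $\epsilon N^2$ is a small enough constant, the points $\hat x(v)$ therefore lie in different cells.

Since $m=O(N^k)$ and $\Lambda=\Theta(N^2)$, an iteration bound $\widetilde O(m^a\Lambda^\gamma)$ with $\gamma\ge0$ forces $ak+2\gamma\ge n-j$. If $j$ divides $n$ and $a=j^2/n$, this reads $2\gamma\ge(n-j)^2/n=2\gamma(a)$. For part 2, take $j=\lfloor\sqrt n\rfloor$, for which $j+\lceil n/j\rceil=\lceil2\sqrt n\rceil$. □

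The next bound concerns all algorithms, but it is conditional. The *3-uniform hyperclique hypothesis* [20, Hypothesis 1.4] concerns 3-uniform hypergraphs on $N$ vertices. It states that, for each fixed $s\ge4$, finding $s$ vertices all of whose triples are edges takes time $N^{s-o(1)}$. It is usually made for the word RAM. Our reduction uses rationals of $O(\log N)$ bits. It is valid in that model, and also in the arithmetic model if the hypothesis is assumed there.

**Theorem 4.2.** *Assume the 3-uniform hyperclique hypothesis, and let $a\ge1$ and $\gamma\ge0$. If an algorithm finds $\epsilon$-optimal solutions of the problem (SLRP) in dimension $n$ in time $\widetilde O((p+m)^a\Lambda^\gamma)$, then*

$$\gamma\ge\frac n2-\sqrt{3an}-\frac12 .$$

*Proof.* Put $j=\lceil\sqrt{3an}\rceil$. If $j>n/2$, the claimed bound is negative and there is nothing to prove. Otherwise $n\ge12$, so $n-j\ge4$.

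Take a 3-uniform hypergraph with vertex set $W$. Call $(B,v)$ *bad* if $B$ has at most three blocks and some three coordinates of $v$ in these blocks do not form an edge. A triple with a repeated value counts as a non-edge. For every bad pair, add the constraint $\ell_{B,v}\ge1/(8N^2)$ to Problem 1. There are $O(N^{3k})$ distinct constraints of this kind. The points with all $y_l=n+1$ remain feasible.

Suppose that the hypergraph has a clique $v$ of size $n-j$. Then $x(v)$ is feasible, and $f^*=0$. Let $(t,y)$ be $\epsilon$-optimal for $\epsilon=1/(100N^2)$, and round $t$ to a nearest point $v'\in W^{n-j}$. If $t_i$ lies between the consecutive points $w,w'$ of $W$, then

$$\psi(t_i)-\frac1{t_i}=\frac{(t_i-w)(w'-t_i)}{t_iww'}\ge\frac{(t_i-v'_i)^2}8 .$$

So (4.1) gives $\ell_{B,v'}(t,y)\le9f(t,y)<1/(8N^2)$ for every $B$. No pair $(B,v')$ is therefore bad, and $v'$ is a clique.

Thus, by rounding the output and checking it, we solve the hyperclique problem in time $\widetilde O(N^{3ak+2\gamma})$. The hypothesis gives $2\gamma\ge n-j-3ak$. Finally, $j\le\sqrt{3an}+1$ and $3ak\le3an/j\le\sqrt{3an}$. □

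Table 1 lists the exponents of $\Lambda$ in iteration bounds that are at most linear in $m$.

**Table 1.** Exponents of $\Lambda$, rounded to two decimals.

| $n$ | Zheng et al. [6] | Covering bound $(n-1)/2$ | Mean of the two known bounds | Theorem 3.3 | Lower bound of Theorem 4.1 |
|---|---|---|---|---|---|
| 4 | 4 | 1.5 | 0.75 | **0.5** | 0.5 |
| 5 | 5 | 2 | 1 | **0.76** | 0.5 |
| 6 | 6 | 2.5 | 1.67 | **1.05** | 1 |
| 9 | 9 | 4 | 3 | **2** | 2 |
| 16 | 16 | 7.5 | 6.56 | **4.5** | 4.5 |
| 25 | 25 | 12 | 11 | **8** | 8 |

**Remark 4.1.** If $m=\Lambda^s$, Theorem 3.3(1) gives the exponent $ns/(2s+1)$. For even $n\ge4$, this is below both known covering bounds exactly when $1/2<s<(n-1)/2$. Outside this range, and for $n\le3$, Remark 3.1 gives an estimate at least as good.

**Remark 4.2.** As in [6], the number $L$ usually grows with $p$, so linearity in $p+m$ is meant for a given value of $\Lambda$. The hidden constants and powers of the logarithm grow quickly with $n$. The results are worst-case bounds, and we report no numerical experiments.

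## 5. Conclusions

For fixed $n$ and a given Lipschitz bound, the problem (SLRP) can be solved to accuracy $\epsilon$ in $\widetilde O((p+m)\Lambda^{(\sqrt n-1)^2/2})$ arithmetic operations. The bound of [6] is $O(\Lambda^n)$ iterations, each of which solves linear programs for all $p$ ratios. Our exponent is exact for the iteration count of the algorithm when $n\ge4$ is a square, and it is within $1/2$ of the exact value for every $n\ge2$. If the hyperclique hypothesis holds in the arithmetic model, the best exponent for algorithms linear in $p+m$ is $n/2-\Theta(\sqrt n)$. The constant in this second term then lies between $1$ and $\sqrt3$, and determining it remains open.
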